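# Minimax Online Prediction of Varying Bernoulli Process without Variational Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online prediction of a binary sequence of length $T$ against offline predictors whose logits are penalized by $\lambda$ times their squared increments. Konagayoshi and Watanabe (2019) solved this game with a quadratic surrogate in place of the logistic loss. We treat the logistic loss itself. First, we show that the minimax strategy and the minimax regret can be computed to $n$ bits in deterministic time polynomial in $T$, $\lambda$ and $n$. This result extends to all banded penalties. Second, we prove that for all $T,\lambda\ge1$ the minimax regret is

$$\frac{T}{(32\lambda)^{1/2}}-\frac{T}{(32\lambda)^{3/4}}+O\Big(\frac T\lambda+\ln\Big(2+\frac{T}{\sqrt\lambda}\Big)\Big).$$

Third, we attain both main terms with a filter that stores two numbers, takes constant time per trial and does not need the horizon. We also prove that exact Bayesian prediction with the Gaussian prior misses the second term, and that the true regret per trial of the variational strategy stays bounded away from zero as $\lambda$ grows.

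**Keywords:** online prediction, varying Bernoulli process, minimax strategy, logistic loss, normalized maximum likelihood

## 1. Introduction

When the probability of an event drifts over time, it is natural to compare an online predictor with the best smooth sequence of predictions chosen in hindsight. Koolen et al. (2015) expressed smoothness by a quadratic penalty and derived an efficient minimax strategy for the squared loss. Konagayoshi and Watanabe (2019) posed the corresponding problem for binary data and the logistic loss. They replaced the loss by the quadratic bound of Jaakkola and Jordan (2000), and their main theorem gives the minimax strategy and value of the modified game. That value has order $T/\sqrt\lambda$. They regarded an efficient treatment of the original game as unlikely, and left the effect of the approximation open.

For the original loss, the closest result is due to Kakade et al. (2005). Their bound for Gaussian process prediction shows that the exact Bayesian mixture has regret at most $\frac12\ln\det(I+(8\lambda K)^{-1})$, where $K$ is the penalty matrix. This is about $T/\sqrt{32\lambda}$ for long sequences and large $\lambda$. Precise minimax regrets are known for logistic models of fixed dimension (Jacquet et al., 2021). Work on dynamic regret gives rates in terms of the unsquared path length and related measures (Baby and Wang, 2021; Xie et al., 2026), and exponential smoothing has been analyzed against piecewise stationary sources (Mattern, 2015). These results do not determine the value of the present game.

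Under the log-loss, the minimax strategy is the normalized maximum likelihood (NML) distribution of Shtarkov (1987), here in its penalized form (Grünwald, 2007). The difficulty is that its definition involves $2^T$ nonlinear optimization problems. Fast algorithms exist for multinomial models (Kontkanen and Myllymäki, 2007) and, through signed mixtures, for models whose sufficient statistic takes few values (Barron et al., 2014). Our model has no sufficient statistic smaller than the whole sequence.

In this study, we remove the variational approximation. Theorem 1 computes the minimax strategy and value of the original game in polynomial time, to any precision. Theorem 2 gives a constant-time filter, and Theorem 3 shows that its regret is optimal in both the $\lambda^{-1/2}$ and the $\lambda^{-3/4}$ term. Section 4 proves that neither the variational strategy nor the Bayesian mixture has this property.

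Several of the tools are classical. Theorem 1 combines a change of variables of Kac–Rice type (Azaïs and Wschebor, 2009), Richardson extrapolation, and the exponential convergence of the trapezoidal rule (Trefethen and Weideman, 2014). A related passage from data space to parameter space is used for NML by Suzuki et al. (2024). The filter combines minimum-energy filtering (Mortensen, 1968) with a last-step minimax rule (Takimoto and Warmuth, 2000).

## 2. Settings

### 2.1. Definition

On trial $t=1,\dots,T$, the learner outputs a logit $a_t\in\mathbb R$, observes $x_t\in\{0,1\}$, and incurs the loss $-x_ta_t+\ln(1+e^{a_t})$. In the variables $y_t=2x_t-1$ and $u_t=a_t/2$, this loss is

$$l(y,u)=\psi(u)-yu=-\ln\frac{1+y\tanh u}{2},\qquad \psi(u)=\ln(2\cosh u).$$

We write $B(u,w)=\psi(u)-\psi(w)-(u-w)\tanh w$ for the Bregman divergence of $\psi$, $\varphi_\sigma$ for the density of $N(0,\sigma^2)$, and $|\cdot|$ for the Euclidean norm. All constants in $O(\cdot)$ are absolute.

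### 2.2. Regret

Let $K$ be a symmetric positive definite matrix and put $Q=8\lambda K$. The penalty $\lambda\boldsymbol a^\top K\boldsymbol a$ equals $\frac12\boldsymbol u^\top Q\boldsymbol u$. Define

$$L_{\boldsymbol y}(\boldsymbol u)=\sum_{t=1}^Tl(y_t,u_t)+\frac12\boldsymbol u^\top Q\boldsymbol u,\qquad W(\boldsymbol y)=\exp\Big\{-\min_{\boldsymbol u}L_{\boldsymbol y}(\boldsymbol u)\Big\}.$$

Since $L_{\boldsymbol y}\ge0$ and $L_{\boldsymbol y}(\boldsymbol 0)=T\ln2$, we have $2^{-T}\le W\le1$. The regret and the minimax regret are

$$R=\sum_{t=1}^Tl(y_t,u_t)-\min_{\hat{\boldsymbol u}}L_{\boldsymbol y}(\hat{\boldsymbol u}),\qquad R^*=\min_{u_1}\max_{y_1}\cdots\min_{u_T}\max_{y_T}R.$$

The main example is the tridiagonal $K$ with $2$ on the diagonal and $-1$ next to it. In this case

$$\frac12\boldsymbol u^\top Q\boldsymbol u=\frac1{2\nu^2}\sum_{t=0}^{T}(u_{t+1}-u_t)^2,\qquad u_0=u_{T+1}=0,\qquad \nu=\frac1{\sqrt{8\lambda}}.\tag{1}$$

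Sections 3.1–3.4 assume only that, for some $\kappa\ge1$ and $1\le k\le T$,

$$\kappa^{-1}I\preceq Q\preceq\kappa I,\qquad Q_{st}=0\ \text{ if }|s-t|>k.\tag{2}$$

The eigenvalues of the tridiagonal $K$ lie in $[4/(T+1)^2,4]$. Hence the penalty (1) satisfies (2) with $k=1$ and $\kappa=\max\{32\lambda,(T+1)^2/(32\lambda)\}$. From Section 3.5 on, we assume (1) and $\lambda\ge1$.

## 3. Method

### 3.1. Minimax Loss at One Time Point

We recall Shtarkov's argument. Since $e^{-l(1,u)}+e^{-l(-1,u)}=1$, any $S_1,S_{-1}>0$ satisfy

$$\min_u\max_{y=\pm1}\{l(y,u)+\ln S_y\}=\ln(S_1+S_{-1}),$$

and the minimum is attained at $2u=\ln(S_1/S_{-1})$. Let $\boldsymbol y_t=(y_1,\dots,y_t)$. Backward induction gives the minimax value $V$ of the remaining game and the minimax prediction:

$$V(\boldsymbol y_t)=\ln\sum_{y_{t+1},\dots,y_T}W(\boldsymbol y),\qquad a_t^*=V(\boldsymbol y_{t-1},1)-V(\boldsymbol y_{t-1},-1),\qquad R^*=V(\boldsymbol y_0).\tag{3}$$

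To evaluate these sums, we will express $W(\boldsymbol y)$ as a product of matrices in which the $t$th factor depends on the data only through $y_t$.

### 3.2. Integral Representation of Offline Loss

Fix $0<\varepsilon\le1$ and put

$$m=\lceil T+\kappa+\log_2(1/\varepsilon)\rceil+m_0,\qquad \eta=m^{-4},\qquad c_j=(-1)^{j-1}\binom mj,$$

where $m_0\ge4$ is a sufficiently large absolute constant. With $\tanh$ acting coordinatewise, let

$$G(\boldsymbol u)=\tanh\boldsymbol u+Q\boldsymbol u,\qquad J(\boldsymbol u)=G'(\boldsymbol u)=Q+\operatorname{diag}(\operatorname{sech}^2u_t).$$

The map $G$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\mathbb R^T$. The optimal offline prediction is $G^{-1}(\boldsymbol y)$. Define

$$F_{\sigma,\boldsymbol y}(\boldsymbol u)=e^{-L_{\boldsymbol y}(\boldsymbol u)}\det J(\boldsymbol u)\prod_{t=1}^T\varphi_\sigma\big(G_t(\boldsymbol u)-y_t\big).$$

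The functions $G$, $J$, $e^{-L_{\boldsymbol y}}$ and $F_{\sigma,\boldsymbol y}$ are holomorphic where all $|\operatorname{Im}u_t|<\pi/2$. For real $u$ and real $p$ with $|p|\le1/2$,

$$|\cosh(u+ip)|\ge\cosh u\cos p\ge e^{-p^2}\cosh u,\qquad |\sinh(u+ip)|\le\cosh u.$$

Thus $|\operatorname{sech}^2|\le2$ and $|(\operatorname{sech}^2)'|\le3$ on this strip. For real vectors $\boldsymbol u,\boldsymbol p$ with $|\boldsymbol p|\le1/m$, we also obtain

$$\big|e^{-L_{\boldsymbol y}(\boldsymbol u+i\boldsymbol p)}\big|\le e^{(1+m/2)|\boldsymbol p|^2}e^{-L_{\boldsymbol y}(\boldsymbol u)}\le2e^{-|\boldsymbol u|^2/(2m)}.\tag{4}$$

**Lemma 1** *For every $\boldsymbol y\in\{-1,1\}^T$,*

$$\Big|W(\boldsymbol y)-\sum_{j=1}^mc_j\int_{\mathbb R^T}F_{j\eta,\boldsymbol y}(\boldsymbol u)\,d\boldsymbol u\Big|\le2^{-m}.$$

**Proof** Let $f(\boldsymbol z)=\exp\{-L_{\boldsymbol y}(G^{-1}(\boldsymbol y+\boldsymbol z))\}$, so that $f(\boldsymbol 0)=W(\boldsymbol y)$. The substitution $\boldsymbol z=G(\boldsymbol u)-\boldsymbol y$ gives $\int F_{\sigma,\boldsymbol y}=\mathbb Ef(\sigma\boldsymbol Z)$, where $\boldsymbol Z\sim N(0,I_T)$.

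We first extend $f$ to complex arguments. Fix a real $\boldsymbol z_0$ and put $\boldsymbol u_0=G^{-1}(\boldsymbol y+\boldsymbol z_0)$. For $\boldsymbol\zeta\in\mathbb C^T$ with $|\boldsymbol\zeta|\le1/(12m^2)$, consider the map

$$\boldsymbol v\mapsto\boldsymbol v-J(\boldsymbol u_0)^{-1}\{G(\boldsymbol u_0+\boldsymbol v)-G(\boldsymbol u_0)-\boldsymbol\zeta\}$$

on the complex ball $|\boldsymbol v|\le1/(6m)$. Since $\|J(\boldsymbol u_0)^{-1}\|\le m$, its derivative has norm at most $3m|\boldsymbol v|\le1/2$, and the image of $\boldsymbol 0$ has norm at most $1/(12m)$. It is therefore a contraction of the ball into itself. Its fixed point is a uniform limit of holomorphic functions of $\boldsymbol\zeta$, and is real for real $\boldsymbol\zeta$. Hence $f$ extends holomorphically to the ball of radius $1/(12m^2)$ about $\boldsymbol z_0$, and $|f|\le2$ there by (4).

For real $\tau$ and $\boldsymbol z$, Cauchy's estimate now gives

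$$\Big|\frac{d^m}{d\tau^m}f(\tau\boldsymbol z)\Big|\le2\,m!\,(12m^2|\boldsymbol z|)^m.$$

Up to sign, $f(\boldsymbol 0)-\sum_jc_jf(j\boldsymbol z)$ is the $m$th forward difference of $\tau\mapsto f(\tau\boldsymbol z)$, so it obeys the same bound. Take $\boldsymbol z=\eta\boldsymbol Z$ and use $\mathbb E|\boldsymbol Z|^m\le(T+2m)^{m/2}\le(3m)^{m/2}$. The error is at most $2(12\sqrt{3/m})^m\le2^{-m}$. ■

### 3.3. Discretization of the Integral

Let $h=m^{-7}$ and $\Lambda=h\mathbb Z\cap[-m^2,m^2]$, and define

$$\widetilde W(\boldsymbol y)=\sum_{j=1}^mc_j\,h^T\sum_{\boldsymbol u\in\Lambda^T}F_{j\eta,\boldsymbol y}(\boldsymbol u).\tag{5}$$

**Lemma 2** *For every $\boldsymbol y$, we have $\widetilde W(\boldsymbol y)>0$ and $|\ln\widetilde W(\boldsymbol y)-\ln W(\boldsymbol y)|\le\varepsilon/4$.*

**Proof** Let $F=F_{\sigma,\boldsymbol y}$ with $\sigma=j\eta\ge m^{-4}$, and let $|\boldsymbol p|\le m^{-5}$. At $\boldsymbol u+i\boldsymbol p$ we have $|\det J|\le(m+2)^m$ and $|\operatorname{Im}G|\le(m+2)|\boldsymbol p|\le2\sigma$. The product of the Gaussian factors therefore has modulus at most $e^2m^{4m}$. With (4), this gives

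$$|F(\boldsymbol u+i\boldsymbol p)|\le m^{6m}e^{-|\boldsymbol u|^2/(2m)}.\tag{6}$$

Shifting the contour by $\boldsymbol p=-m^{-5}\boldsymbol\xi/|\boldsymbol\xi|$ yields

$$\Big|\int F(\boldsymbol u)e^{-i\boldsymbol\xi^\top\boldsymbol u}d\boldsymbol u\Big|\le m^{7m}e^{-|\boldsymbol\xi|/m^5}.$$

By Poisson summation and $|\boldsymbol n|\ge\|\boldsymbol n\|_1/\sqrt m$,

$$\Big|h^T\sum_{\boldsymbol u\in h\mathbb Z^T}F(\boldsymbol u)-\int F\Big|\le m^{7m}\sum_{\boldsymbol n\in\mathbb Z^T\setminus\{\boldsymbol 0\}}e^{-2\pi m^2|\boldsymbol n|}\le m^{7m}\big\{(1+3e^{-m^{3/2}})^m-1\big\}.$$

Lattice points outside $\Lambda^T$ have $|\boldsymbol u|\ge m^2$. By (6), their total contribution is at most

$$m^{6m}e^{-m^3/4}\,h^T\sum_{\boldsymbol u\in h\mathbb Z^T}e^{-|\boldsymbol u|^2/(4m)}\le m^{6m}e^{-m^3/4}(h+\sqrt{4\pi m})^m.$$

For large $m_0$, the two errors add up to at most $4^{-m}$. Since $\sum_j|c_j|\le2^m$, Lemma 1 gives $|\widetilde W-W|\le2^{1-m}\le\varepsilon W/8$. ■

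### 3.4. Derivation of Online Prediction Method

Each factor of $F_{\sigma,\boldsymbol y}$ other than the determinant splits into terms involving only nearby coordinates. The determinant can be expanded one row at a time because $J$ is banded.

Define a *state at time* $t\in\{0,\dots,T\}$ to consist of:

- an index $j\in\{1,\dots,m\}$;
- a set $C$ of size $t$ with $\{1,\dots,t-k\}\subseteq C\subseteq\{1,\dots,\min(t+k,T)\}$;
- values $u_s\in\Lambda$ for the indices $1\le s\le T$ with $t-k<s\le t+k$.

There are at most $m4^k|\Lambda|^{2k}=m^{O(k)}$ states at each time.

For $y=\pm1$, let $M_t(y)$ be the matrix whose rows and columns are the states at times $t-1$ and $t$. An entry is zero unless the two states have the same $j$, agree on their common coordinates, and have sets $C$ and $C\cup\{i\}$ for some $i$. In that case the entry is

$$h\,(-1)^{|\{i'\in C:\,i'>i\}|}\,J_{ti}(\boldsymbol u)\,\exp\Big\{-l(y,u_t)-\frac12u_t(Q\boldsymbol u)_t\Big\}\,\varphi_{j\eta}\big(G_t(\boldsymbol u)-y\big).\tag{7}$$

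This involves only $u_{t-k},\dots,u_{t+k}$, which the two states determine.

Let $\boldsymbol\alpha_0$ be the row vector with entry $c_j$ at each time-zero state of index $j$, and let $\boldsymbol r_T$ be the column vector of ones. Define a backward recursion, which does not use the data, and a forward recursion:

$$\boldsymbol r_{t-1}=\{M_t(1)+M_t(-1)\}\boldsymbol r_t,\qquad\boldsymbol\alpha_t=\boldsymbol\alpha_{t-1}M_t(y_t).$$

**Theorem 1** *Assume (2), and predict*

$$a_t=\ln\frac{\boldsymbol\alpha_{t-1}M_t(1)\,\boldsymbol r_t}{\boldsymbol\alpha_{t-1}M_t(-1)\,\boldsymbol r_t}.$$

*Under the exact logistic loss, every binary sequence and every $t$ satisfy*

$$|\ln(\boldsymbol\alpha_t\boldsymbol r_t)-V(\boldsymbol y_t)|\le\varepsilon,\qquad|a_t-a_t^*|\le\varepsilon,\qquad|R-R^*|\le\varepsilon.$$

*In particular, $\ln(\boldsymbol\alpha_0\boldsymbol r_0)$ is within $\varepsilon$ of $R^*$. Given access to the binary digits of $Q$, a deterministic algorithm achieves these guarantees with $(T+\kappa+\ln(1/\varepsilon))^{O(k)}$ bit operations. For the penalty (1) with $\lambda\ge1$, this is polynomial in $T$, $\lambda$ and $\ln(1/\varepsilon)$.*

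**Proof** A compatible sequence of states specifies an index $j$, a vector $\boldsymbol u\in\Lambda^T$, and a permutation $\pi$, where $\pi(t)$ is the element added to $C$ at time $t$. The constraints on the sets $C$ hold exactly when $|\pi(t)-t|\le k$ for all $t$. All other permutations contribute zero to the Leibniz expansion of $\det J(\boldsymbol u)$. The signs in (7) count the inversions of $\pi$, so their product is $\operatorname{sgn}\pi$. Summing over all sequences of states and comparing with (5), we obtain

$$\boldsymbol\alpha_0M_1(y_1)\cdots M_T(y_T)\boldsymbol r_T=\widetilde W(\boldsymbol y).$$

It follows that $\boldsymbol\alpha_t\boldsymbol r_t=\sum_{y_{t+1},\dots,y_T}\widetilde W(\boldsymbol y)$. Lemma 2 and (3) give the first two inequalities with $\varepsilon/2$ in place of $\varepsilon$. The predicted probabilities multiply to $\widetilde W(\boldsymbol y)/(\boldsymbol\alpha_0\boldsymbol r_0)$. Hence

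$$R=\ln(\boldsymbol\alpha_0\boldsymbol r_0)+\ln\{W(\boldsymbol y)/\widetilde W(\boldsymbol y)\},$$

which is within $\varepsilon/2$ of $R^*$.

The computation consists of $O(T)$ matrix-vector products of dimension $m^{O(k)}$. All entries and partial products have magnitude at most $\exp(m^{O(1)})$, and the sums whose logarithms are needed are at least $2^{-T-1}$. Fixed-point arithmetic with $m^{O(1)}$ bits therefore gives every output within $\varepsilon/(2T)$. The loss is 1-Lipschitz in $a_t$, so rounding changes $R$ by at most $\varepsilon/2$. ■

### 3.5. Constant-Time Prediction Formula in Special Case

The polynomial in Theorem 1 has high degree. For the penalty (1), a far cheaper method comes close to the same regret. From now on $\lambda\ge1$, so $\nu\le8^{-1/2}$.

The method maintains a lower bound on the offline loss as a function of the current offline logit. For $b>0$, $\mu\in(-1,1)$ and $w=\operatorname{artanh}\mu$, define

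$$D_{b,\mu}(u)=\int_w^u\Big\{b(\tanh s-\mu)+\frac29(\tanh^3s-\mu^3)\Big\}ds.$$

This function is convex, vanishes at $w$, and satisfies $D_{b,\mu}(u)\ge bB(u,w)$ and $\partial_bD_{b,\mu}(u)=B(u,w)$. It has a closed form, because $\tanh^3$ is the derivative of $\psi-\frac12\tanh^2$. The next lemma shows that one increment of the penalty can be absorbed by decreasing $b$.

**Lemma 3** *Let $\gamma=\{(1+2c+\mu^2/3)/3\}^3$, where $c>0$ and $c>\nu\gamma$. For all real $u,u'$,*

$$D_{c-\nu\gamma,\mu}(u')\le D_{c,\mu}(u)+\frac{(u'-u)^2}{2\nu}.$$

**Proof** Put $v=\tanh u$ and $\zeta_\tau=\mu+\tau(v-\mu)$. By Jensen's inequality,

$$B(u,w)=\int_\mu^v\frac{\zeta-\mu}{1-\zeta^2}d\zeta=\frac{(v-\mu)^2}2\int_0^1\frac{2\tau\,d\tau}{1-\zeta_\tau^2}\ge\frac{(v-\mu)^2}{2(1-Y)},\tag{8}$$

where $Y=\int_0^12\tau\zeta_\tau^2d\tau=(\mu^2+2\mu v+3v^2)/6\in[0,1)$. Next, $D'_{b,\mu}(u)=(v-\mu)(b+X)$ with $X=\frac29(v^2+v\mu+\mu^2)\ge0$. The coefficient $2/9$ is chosen to give the identity

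$$2X-Y=\frac{\mu^2}3-\frac{(v-\mu)^2}{18}.$$

For $0<b\le c$, (8) and the inequality of arithmetic and geometric means therefore yield

$$D'_{b,\mu}(u)^2\le2B(u,w)(1-Y)(b+X)^2\le2B(u,w)\Big(\frac{1+2b+2X-Y}3\Big)^3\le2\gamma B(u,w).$$

Now set $u(\tau)=u+\tau(u'-u)$ and $b(\tau)=c-\tau\nu\gamma$. With $B$ and $D'$ evaluated along this path,

$$\frac d{d\tau}D_{b(\tau),\mu}(u(\tau))=-\nu\gamma B+(u'-u)D'\le-\nu\gamma B+\frac\nu2(D')^2+\frac{(u'-u)^2}{2\nu}\le\frac{(u'-u)^2}{2\nu}.$$

Integrating over $0\le\tau\le1$ proves the lemma. ■

We now define the filter. Put

$$\theta=\frac1{\sqrt{8\nu}},\qquad\Gamma(\mu,\beta)=\Big(1+\frac{\mu^2}9-\frac{2\beta}3\Big)^3-1.$$

The state is a pair $(\mu_t,\beta_t)$, starting from $\mu_1=\beta_1=0$. Write $\Phi_t=\nu^{-1}D_{1-\beta_t-\nu,\,\mu_t}$. Trial $t$ has three steps.

1. For $y=\pm1$, let $\mu_t^y$ be the unique real root $v$ of
$$(1-\beta_t)(v-\mu_t)+\tfrac29(v^3-\mu_t^3)=\nu(y-\mu_t).\tag{9}$$
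Let $\Delta_t^y$ be the value of $\Phi_t+l(y,\cdot)$ at $\operatorname{artanh}\mu_t^y$.

2. Predict $a_t=\ln\{q_t(1)/q_t(-1)\}$, where
$$q_t(y)=\frac1{Z_t}\exp\big\{-\Delta_t^y-\theta\big((\mu_t^y)^2-\mu_t^2\big)\big\}\tag{10}$$
and $Z_t$ makes the two probabilities sum to one.

3. After observing $y_t$, set $\mu_{t+1}=\mu_t^{y_t}$ and $\beta_{t+1}=\beta_t+\nu\Gamma(\mu_{t+1},\beta_t)$.

Cardano's formula solves (9). Each trial thus takes a constant number of arithmetic operations and evaluations of elementary functions.

**Lemma 4** *The state always satisfies $|\mu_t|<1$ and $0\le\beta_t\le1/6$. For every $T$ and every sequence, $R\le\sum_{t=1}^T\ln Z_t$.*

**Proof** Suppose that the state bounds hold at time $t$. Since $1-\beta_t>\nu$, the root of (9) lies strictly between $\mu_t$ and $y$. For $|\mu|<1$ and $0\le\beta\le1/6$, the number $\delta=\mu^2/6-\beta$ lies in $[-1/6,1/6]$, and

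$$\Gamma(\mu,\beta)=2\chi\delta,\qquad\chi=1+\tfrac23\delta+\tfrac4{27}\delta^2\in\big[\tfrac89,\tfrac98\big].\tag{11}$$

As $2\nu\chi<1$, the value $\beta_{t+1}$ lies between $\beta_t$ and $\mu_{t+1}^2/6$. This proves the first claim.

By (9), the two sides of

$$\Phi_t(u)+l(y,u)=\Delta_t^y+\nu^{-1}D_{1-\beta_t,\,\mu_t^y}(u)$$

have the same derivative. They agree at $\operatorname{artanh}\mu_t^y$, so the identity holds for all $u$. Apply Lemma 3 with $c=1-\beta_t$ and $\mu=\mu_{t+1}$. Then $c-\nu\gamma=1-\beta_{t+1}-\nu>0$, and

$$\Phi_t(u)+l(y_t,u)+\frac{(u'-u)^2}{2\nu^2}\ge\Delta_t^{y_t}+\Phi_{t+1}(u').\tag{12}$$

At the start, $\nu\Phi_1''(u)=(1-\nu+\frac23\tanh^2u)(1-\tanh^2u)\le1$, so $\Phi_1(u)\le u^2/(2\nu^2)$. At the end, (8) and $\nu\le8^{-1/2}$ give

$$\Phi_{T+1}(0)\ge\frac{5/6-\nu}{2\nu}\mu_{T+1}^2\ge\theta\mu_{T+1}^2.$$

Summing (12) along any offline sequence with $\hat u_{T+1}=0$, we find

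$$L_{\boldsymbol y}(\hat{\boldsymbol u})\ge\sum_{t=1}^T\Delta_t^{y_t}+\theta\mu_{T+1}^2.$$

By (10), the learner's total loss is this right-hand side plus $\sum_t\ln Z_t$. ■

Define

$$\rho(\lambda)=\frac\nu2-\Big(\frac\nu2\Big)^{3/2}=\frac1{(32\lambda)^{1/2}}-\frac1{(32\lambda)^{3/4}}.$$

**Theorem 2** *There is an absolute constant $C$ such that, for every $\lambda\ge1$, every $T$ and every binary sequence, the filter satisfies*

$$R\le T\rho(\lambda)+\frac{CT}\lambda.$$

Appendix A.1 proves this by bounding the normalizers $Z_t$.

### 3.6. Evaluation of Upper and Lower Bounds of Regret

No strategy improves on either term of $\rho(\lambda)$, even if it knows the horizon.

**Theorem 3** *There is an absolute constant $C$ such that, for all $T\ge1$ and $\lambda\ge1$,*

$$T\rho(\lambda)-\frac{CT}\lambda-C\ln\Big(2+\frac T{\sqrt\lambda}\Big)\le R^*\le T\rho(\lambda)+\frac{CT}\lambda.$$

The upper bound follows from Theorem 2, and the lower bound is proved in Appendix A.2. In particular, $R^*\sim T/\sqrt{32\lambda}$ whenever $\lambda\to\infty$ and $T/\sqrt\lambda\to\infty$. If also $T/(\lambda^{3/4}\ln\lambda)\to\infty$, then

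$$\frac T{\sqrt{32\lambda}}-R^*\sim\frac T{(32\lambda)^{3/4}}.$$

Informally, the second term arises because the curvature of the logistic loss is largest at probability $1/2$. The adversary gains most near that point, and has to pay to keep the process there. A quadratic surrogate has constant curvature and cannot show this effect.

## 4. Comparison with Existing Prediction Methods

### 4.1. Variational Prediction Method

For any variational parameters fixed in advance, the strategy in Theorem 1 of Konagayoshi and Watanabe (2019) makes $a_t$ a linear function of $y_1,\dots,y_{t-1}$. The next result therefore applies to it.

**Proposition 1** *There is an absolute $c>0$ such that every strategy of the form $u_t=\sum_{s<t}b_{ts}y_s$, with coefficients independent of the data, has $\max_{\boldsymbol y}R\ge cT-O(\sqrt\lambda)$.*

**Proof** Let $w\in\{1,2\}$, and draw the $y_t$ independently with mean $\tanh w$. Put $b_t=\sum_sb_{ts}$. By convexity,

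$$\mathbb E\{l(y_t,u_t)-l(y_t,w)\}=\mathbb EB(u_t,w)\ge B(b_t\tanh w,w).$$

The function $b\mapsto B(b\tanh1,1)+B(b\tanh2,2)$ is continuous and tends to infinity with $|b|$. It has no zero, because $1/\tanh1\ne2/\tanh2$. Let $2c>0$ be its minimum. For one of the two values of $w$, the expected total excess loss over the constant prediction $w$ is at least $cT$.

Let $n=\lceil1/\nu\rceil$ and $\hat u_t=w\min\{1,t/n,(T+1-t)/n\}$. The loss of this offline sequence exceeds that of the constant $w$ by at most $8n$, and its penalty is at most $4n$. ■

### 4.2. Bayesian Prediction Method

The bound of Kakade et al. (2005) concerns the exact mixture over the prior proportional to $\exp(-\lambda\boldsymbol a^\top K\boldsymbol a)$. We show that no sharper analysis of this mixture can recover the second term of $\rho(\lambda)$.

**Proposition 2** *On the sequence $y_t=(-1)^t$, this mixture has*

$$R\ge\frac T{\sqrt{32\lambda}}-\frac T{4\lambda}-\frac12\ln(T+1).$$

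**Proof** The prior is $\boldsymbol u\sim N(0,Q^{-1})$. The vector $K^{-1}\boldsymbol y$ equals $(-1)^t/4$ minus the affine function of $t$ that matches it at $t=0$ and $t=T+1$. Hence $\boldsymbol z=Q^{-1}\boldsymbol y$ has $|z_t|\le\nu^2/2$. Since $\ln\operatorname{sech}$ is 1-Lipschitz, the marginal likelihood satisfies

$$P(\boldsymbol y)=2^{-T}e^{\boldsymbol y^\top\boldsymbol z/2}\,\mathbb E\prod_t\operatorname{sech}(u_t+z_t)\le2^{-T}e^{3T\nu^2/4}\,\mathbb E\prod_t\operatorname{sech}u_t.$$

Let $N=1/\nu-2>0$ and $c=\nu^2N/2=\nu/2-\nu^2$. For $0\le s\le1$, put $p=N+1-s$ and $f_s(u)=e^{-cs}\operatorname{sech}^pu$. Since $\nu^2p(p+1)\le1$ and $\ln\cosh u\ge\frac12\tanh^2u$,

$$\frac{\nu^2f_s''}{2f_s}=\frac{\nu^2}2\{p(p+1)\tanh^2u-p\}\le\ln\cosh u-c=\frac{\partial_sf_s}{f_s}.$$

Thus $f_s$ is a bounded supersolution of the heat equation, and $\varphi_\nu*f_0\le f_1$. Equivalently, the positive operator $\mathcal Af=\varphi_\nu*(f\operatorname{sech})$ satisfies $\mathcal A\operatorname{sech}^N\le e^{-c}\operatorname{sech}^N$.

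The prior is a Gaussian random walk bridge, and $\varphi_\nu\le\varphi_\nu(0)\operatorname{sech}^N$. Therefore

$$\mathbb E\prod_t\operatorname{sech}u_t=\frac{(\mathcal A^T\varphi_\nu)(0)}{\varphi_{\nu\sqrt{T+1}}(0)}\le\sqrt{T+1}\,e^{-cT}.$$

The claim follows from $R\ge-\ln P(\boldsymbol y)-T\ln2$. ■

For large $\lambda$ and long sequences, the filter of Theorem 2 thus improves on the worst-case regret of exact Bayesian prediction by at least $(1-o(1))T/(32\lambda)^{3/4}$.

## 5. Conclusion

We solved the minimax prediction problem for a varying Bernoulli process under the original logistic loss. The minimax strategy and value are computable to any precision in polynomial time. The first two terms of the regret per trial are $(32\lambda)^{-1/2}-(32\lambda)^{-3/4}$, and a filter with two state variables attains both. Theorem 1 is a complexity result whose running time is too large for practical use. It also requires a banded penalty, whereas the variational recursion is stated for any positive definite matrix. Dense penalties, a faster exact algorithm, and the coefficient of $T/\lambda$ remain open.

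## Appendix A. Upper and Lower Bounds of Minimax Regret

### A.1. Upper Bound

Fix a trial and omit the subscript $t$. Put

$$z=\mu^2,\qquad n=1-\beta+\tfrac23z\in\big[\tfrac56,\tfrac53\big],\qquad g=\frac\nu n,\qquad s_y=y-\mu,\qquad p_y=\frac{1+y\mu}2,$$

and let $\mathcal E=\nu^{3/2}(z+\beta)+\nu^2$. All estimates below are uniform over $|\mu|<1$, $0\le\beta\le1/6$ and $\nu\le8^{-1/2}$.

**(i) The factor $e^{-\Delta^y}$.** For $0\le\tau\le1$, let $w(\tau)$ minimize $\Phi+\tau l(y,\cdot)$, and put $v(\tau)=\tanh w(\tau)$. The first-order condition is

$$(v(\tau)-\mu)\Big\{1-\beta-(1-\tau)\nu+\tfrac29\big(v(\tau)^2+v(\tau)\mu+\mu^2\big)\Big\}=\tau\nu s_y.\tag{13}$$

The expression in braces is at least $5/6-\nu>0.4$, so $v(\tau)-\mu=O(\nu)$. The expression therefore equals $n+O(\nu)$, and $v(\tau)=\mu+\tau gs_y+O(\nu^2)$.

The minimum value is $0$ at $\tau=0$ and $\Delta^y$ at $\tau=1$. Its derivative in $\tau$ is $l(y,w(\tau))$. By Jensen's inequality,

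$$e^{-\Delta^y}\le\int_0^1\frac{1+yv(\tau)}2d\tau=p_y+\frac g4ys_y+O(\nu^2).\tag{14}$$

**(ii) The normalizer.** At $\tau=1$, the expression in braces in (13) is $n+O(\nu|\mu|+\nu^2)$. Hence $\mu^y-\mu=gs_y+O(\nu^2|\mu|+\nu^3)$, and

$$H_y:=\theta\big((\mu^y)^2-\mu^2\big)=2\theta g\mu s_y+\theta g^2s_y^2+O(\mathcal E).$$

The first term is $O(\nu^{1/2}|\mu|)$ and the rest is $O(\nu^{3/2})$. Thus $H_y^2=4\theta^2g^2zs_y^2+O(\nu^2)$ and $|H_y|^3=O(\mathcal E)$, which gives

$$e^{-H_y}=1-2\theta g\mu s_y+(2\theta^2z-\theta)g^2s_y^2+O(\mathcal E).$$

Multiply by (14) and sum over $y$, using

$$\sum_yp_ys_y=0,\qquad\sum_yp_ys_y^2=1-z,\qquad\sum_yys_y=2,\qquad\sum_yys_y^2=-4\mu.$$

The cross term $2\theta g^2z$ is $O(\mathcal E)$, so

$$Z\le1+\frac g2+(2\theta^2z-\theta)g^2(1-z)+O(\mathcal E).$$

Since $\theta^2=1/(8\nu)$ and $(1-z)/n^2=1+O(z+\beta)$, we obtain

$$\ln Z\le\frac\nu2\Psi-\theta\nu^2+O(\mathcal E),\qquad\Psi=\frac1n+\frac{z(1-z)}{2n^2}.\tag{15}$$

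**(iii) An algebraic inequality.** With $\Gamma=\Gamma(\mu,\beta)$, we claim that

$$\Psi+\Big(\frac12+3\beta\Big)\Gamma\le1-\frac{z^2+\beta^2}{12}.\tag{16}$$

Let $\delta=z/6-\beta$ and $x=n-1=\delta+z/2$. Direct expansion gives

$$n^2(\Psi-1+\delta)=2\delta x-(1-\delta)x^2-\frac{z^2}2\le\frac{\delta^2}{1-\delta}-\frac{z^2}2.$$

As $|\delta|\le1/6$ and $5/6\le n\le5/3$, it follows that

$$\Psi-1+\delta\le\frac74\delta^2-\frac9{50}z^2.$$

By (11) and $\beta+\delta=z/6$,

$$\frac\Gamma2-\delta\le\frac34\delta^2,\qquad3\beta\Gamma=3\chi\Big(\frac{z^2}{36}-\beta^2-\delta^2\Big)\le\frac3{32}z^2-\frac83(\beta^2+\delta^2).$$

Adding the last three inequalities proves (16), since $\frac74+\frac34<\frac83$ and $\frac9{50}-\frac3{32}>\frac1{12}$.

**(iv) Summation.** Let $U(\beta)=(\beta+3\beta^2)/4$. For either outcome, $\mu_{t+1}=\mu_t+O(\nu)$, and hence

$$U(\beta_{t+1})-U(\beta_t)=\frac\nu2\Big(\frac12+3\beta\Big)\Gamma+O(\nu^2).$$

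Note that $\nu/2-\theta\nu^2=\rho(\lambda)$. Combining the last display with (15) and (16), and then completing the squares in $z$ and $\beta$, we get

$$\begin{aligned}\ln Z_t+U(\beta_{t+1})-U(\beta_t)&\le\rho(\lambda)-\frac\nu{24}(z^2+\beta^2)+O\big(\nu^{3/2}(z+\beta)+\nu^2\big)\\&\le\rho(\lambda)+O(\nu^2).\end{aligned}$$

Sum over $t$ and use $U(\beta_1)=0\le U(\beta_{T+1})$. Lemma 4 then gives Theorem 2. ■

### A.2. Lower Bound

We construct a random sequence and an offline prediction against which every strategy has large expected regret.

**(i) Construction.** Let $\omega=\nu^{3/2}/\sqrt2$ and $n=\lceil1/\nu\rceil$. For $0\le t\le T$, put

$$\omega_t=\max\Big\{\omega,\frac1{T+1-t}\Big\},\qquad\nu_t=\max\Big\{\nu,\frac1{t+1}\Big\},\qquad g_t=\nu\,\mathbf 1\{n\le t\le T-n\}.$$

Start from $w_0=w_1=0$ and $\xi_0=0$. On trial $t$, let $\bar w_t$ be $w_t$ clipped to $[-1,1]$, and draw $y_t$ with conditional mean $\tanh\bar w_t$. Set

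$$\sigma_t=\operatorname{sech}\bar w_t,\qquad\xi_t=\frac{y_t-\tanh\bar w_t}{\sigma_t},\qquad w_{t+1}=(1-\omega_t)w_t+g_t\xi_t.$$

Write $\mathbb E_t$ for expectation given $y_1,\dots,y_{t-1}$. For $t\ge1$, we have $\mathbb E_t\xi_t=0$, $\mathbb E_t\xi_t^2=1$ and $|\xi_t|\le e$.

The offline prediction is $\hat u_t=w_t+d_t$, where

$$d_{T+1}=0,\qquad d_t=g_t\xi_t+(1-\nu_t)d_{t+1}.$$

Since $\nu_0=\omega_T=1$ and $g_0=g_T=0$, we have $\hat u_0=\hat u_{T+1}=0$. The noise cancels in the increments:

$$\hat u_{t+1}-\hat u_t=-\omega_tw_t+\nu_td_{t+1}.\tag{17}$$

The conditional expected loss on trial $t$ is minimized by $\bar w_t$. Therefore

$$R^*\ge\sum_{t=1}^T\mathbb E\{l(y_t,\bar w_t)-l(y_t,\hat u_t)\}-\frac1{2\nu^2}\sum_{t=0}^T\mathbb E(\hat u_{t+1}-\hat u_t)^2.\tag{18}$$

**(ii) Moments.** The variable $w_t$ is a linear combination of the $\xi_s$ with $s<t$, and $d_t$ is a linear combination of those with $s\ge t$. The coefficients are deterministic and lie in $[0,\nu]$. The sums of their squares are at most

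$$A_w=\frac{\nu^2}{\omega(2-\omega)}=\frac{\nu^2}{2\omega}+O(\nu^2)=O(\sqrt\nu),\qquad A_d=\frac\nu{2-\nu}=\frac\nu2+O(\nu^2),$$

respectively. Orthogonality and the Azuma–Hoeffding inequality give

$$\mathbb Ew_t^2\le A_w,\qquad\mathbb Ew_t^4=O(\nu),\qquad\mathbb Ew_t^8=O(\nu^2),$$

$$\mathbb E_td_t=0,\qquad\mathbb E_td_t^2\le A_d,\qquad\mathbb E_td_t^4=O(\nu^2).$$

The conditional variances of the $\xi_s$ are constant, so all mixed terms in $\mathbb E_td_t^3$ vanish. Hence $|\mathbb E_td_t^3|\le e^3\nu A_d=O(\nu^2)$.

**(iii) The loss difference.** We have the identity

$$l(y_t,\bar w_t)-l(y_t,\hat u_t)=\sigma_t\xi_t(\hat u_t-\bar w_t)-B(\hat u_t,\bar w_t).$$

The first term on the right has conditional mean $g_t\sigma_t$. If $|w_t|\le1$, Taylor's theorem and the boundedness of $\psi'''$ and $\psi''''$ give

$$\mathbb E_tB(\hat u_t,\bar w_t)\le\frac\nu4\sigma_t^2+O(\nu^2).$$

If $|w_t|>1$, then $\psi''\le1$ gives $\mathbb E_tB(\hat u_t,\bar w_t)\le(w_t^2+A_d)/2\le w_t^8$. This case contributes $O(\nu^2)$ in expectation.

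Since $0\le1-\sigma_t\le w_t^2/2$,

$$\sigma_t-\frac{\sigma_t^2}4=\frac34-\frac{1-\sigma_t}2-\frac{(1-\sigma_t)^2}4\ge\frac34-\frac{w_t^2}4-\frac{w_t^4}{16}.$$

Also $g_t=\nu$ except on at most $2n$ trials, and $2n\nu=O(1)$. The first sum in (18) is therefore at least

$$T\Big(\frac{3\nu}4-\frac{\nu^3}{8\omega}\Big)-O(T\nu^2+1).\tag{19}$$

**(iv) The penalty.** The two terms in (17) are orthogonal, so we bound them separately.

If $\nu_t>\nu$, then $t+1<n$. For $t+1\le s<n$ we have $g_s=0$ and $1-\nu_s\le s/(s+1)$, so $|d_{t+1}|\le(t+1)|d_n|/n$. It follows that, for every $t$,

$$\nu_t^2\,\mathbb Ed_{t+1}^2\le\nu^2A_d.$$

Next put $j=T+1-t$. For $s<t$, the coefficient of $\xi_s$ in $w_t$ is

$$g_s\prod_{i=s+1}^{t-1}(1-\omega_i)\le\frac{g_s\,j}{T-s},$$

and it vanishes unless $T-s\ge\max(j,n)$. Hence $\mathbb Ew_t^2/j^2\le2\nu^2/\max(j,n)$, and

$$\omega_t^2\,\mathbb Ew_t^2\le\omega^2A_w+\frac{2\nu^2}{\max(j,n)}.$$

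The expected penalty in (18) is thus at most

$$(T+1)\Big(\frac{A_d}2+\frac{\omega^2A_w}{2\nu^2}\Big)+\sum_{j=1}^{T+1}\frac1{\max(j,n)}=T\Big(\frac\nu4+\frac\omega4\Big)+O\big(T\nu^2+\ln(2+\nu T)\big).\tag{20}$$

Subtracting (20) from (19) gives

$$R^*\ge T\Big(\frac\nu2-\frac{\nu^3}{8\omega}-\frac\omega4\Big)-O\big(T\nu^2+\ln(2+\nu T)\big).$$

By the choice of $\omega$, the coefficient of $T$ is $\nu/2-(\nu/2)^{3/2}=\rho(\lambda)$. This proves Theorem 3. ■
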